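# A Short Solution of the Exploratory Mean-Variance Problem with Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Chen, Li and Saunders (2025) that solves the Exploratory Mean-Variance with Regime Switching (EMVRS) problem. After the change of action variable $v=\sigma u+\rho X$, the first two moments of terminal wealth depend on the policy only through $v$. One product rule computes them for every policy. The optimal Gaussian policy and the value function then follow from Gibbs' inequality, and the Lagrange multiplier from the first moment. The proof needs no dynamic programming, Hamilton-Jacobi-Bellman equation, verification theorem or duality theorem. It also shows that the optimal policy is admissible and unique, and it corrects a misprinted constant in the original statement.

## 1 Introduction

The Mean-Variance (MV) problem of Markowitz (1952) asks for the least variable terminal wealth with a given mean. Zhou and Li (2000) solved its continuous-time version by linear-quadratic control, and Zhou and Yin (2003) allowed a Markov chain of market regimes to drive the coefficients.

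Motivated by reinforcement learning, Wang, Zariphopoulou and Zhou (2020) replaced actions with probability densities and rewarded their entropy. Wang and Zhou (2020) applied this formulation to the MV problem. Chen, Li and Saunders (2025) added regimes, and their Theorem 3.1 gives the optimal policy, value function and Lagrange multiplier of the resulting EMVRS problem. Later variants treat Tsallis entropy (Zhang, Li, Xiong and Zhang, 2026) and no-shorting constraints (Zhang, Li and Zhang, 2026).

In this paper we reprove the theorem of Chen et al. (2025). The argument rests on one observation. Let $X$ be the wealth, $u$ the amount held in the stock, $r$ the interest rate, $\sigma$ the volatility and $\rho$ the Sharpe ratio. Put $v=\sigma u+\rho X$, and write $\langle\cdot\rangle$ for the average over the randomized action. Then $X$ and $X^2$ have drifts

$$(r-\rho^2)X+\rho\langle v\rangle\qquad\text{and}\qquad(2r-\rho^2)X^2+\langle v^2\rangle .$$

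Each therefore obeys its own scalar linear equation with a source depending on $v$, and an integrating factor gives its expectation.

There are two earlier routes to compare with. Chen et al. (2025) derive a Hamilton-Jacobi-Bellman (HJB) system, substitute a candidate, regroup the result into four Ordinary Differential Equations (ODEs), and solve two of these by a separate lemma. The step from the HJB system to optimality is left implicit. The shortest alternative we know is to adapt the completion of squares of Zhou and Yin (2003), in the concise form that Shi and Xu (2025, Theorems 3.2 and 3.3) give for a more general market without exploration. Our proof saves work over both in three places.

First, we never differentiate a candidate value function. Both routes must expand and regroup the regime generator applied to $P[x+(\lambda-z)H]^2$. Here the coupling between regimes is handled by one identity in which wealth, policy and multiplier do not appear. Second, the remaining coefficients $C$ and $D$ arise as the integrals that define them, so they need no differential equations. Third, the identities that give the value function also give the multiplier and the sign of its denominator. No further Itô computation, feasibility lemma or duality theorem is required.

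The ingredients have precedents, and the saving comes from how they are combined. Shifting a control by a linear feedback is standard in linear-quadratic theory. The linear equations for $P$ and $PH$, and their probabilistic representations, appear in Donnelly (2011, Section 6), and $P$ plays the role of the opportunity process of Černý and Kallsen (2007). Our Eq. (A.3), with its special case Eq. (3.2), is the exploratory form of the identity that completion of squares produces. Eq. (3.4) occurs in the proof of Theorem 3.3 of Shi and Xu (2025), where it is used to determine the sign of the denominator. Wang and Zhou (2020) find the multiplier from the mean constraint when there is one regime. Writing an optimality gap as a relative entropy is also known; see Zhao, Tang and Yao (2023) and Bayraktar, Hernandez, Yan and Zhu (2026).

Section 2 sets up the problem and lists the textbook facts we use. Section 3 states the moment identities and the theorem, and Section 4 concludes. All proofs are in Appendix A.

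## 2 Preliminaries

### 2.1 Problem Formulation

Fix a horizon $T>0$ and a filtered probability space satisfying the usual conditions. With respect to this filtration, $W$ is a Brownian motion and $\alpha$ is a right-continuous Markov chain on $\{1,\dots,l\}$, independent of $W$. The chain has generator $(q_{ij})$ and transition probabilities $p_{ij}(\cdot)$.

The interest rate $r(t,i)$, Sharpe ratio $\rho(t,i)$ and volatility $\sigma(t,i)$ are bounded Borel functions, with $\inf\sigma>0$. This covers all coefficients that are continuous in time with $\sigma>0$. (The original proof uses both boundedness and continuity.) We reserve $\pi$ for policies and write $\varpi=3.14159\ldots$ for the circle constant.

Fix a starting point $(t,x,i)$, and let $\mathbb E$ denote expectation with $X_t=x$ and $\alpha_t=i$. In drifts and time integrals, functions of time and regime are evaluated at $(s,\alpha_s)$.

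A *policy* is a progressively measurable family $\pi=(\pi_s)_{t\le s\le T}$ of probability densities on $\mathbb R$. We write $\langle\varphi\rangle_s=\int_{\mathbb R}\varphi(u)\pi_s(u)\,du$. The wealth $X=X^\pi$ solves

$$dX_s=\big(rX_s+\rho\sigma\langle u\rangle_s\big)\,ds+\sigma\sqrt{\langle u^2\rangle_s}\;dW_s .\tag{2.1}$$

Given an exploration weight $\xi>0$, a target $z$ and a multiplier $\lambda\in\mathbb R$, the cost of $\pi$ is

$$V^\pi(t,x,i)=\mathbb E\Big[(X_T+\lambda-z)^2+\xi\int_t^T\langle\log\pi_s\rangle_s\,ds\Big]-\lambda^2 .\tag{2.2}$$

**Definition 2.1.** A policy is *square-integrable* if $\mathbb E\int_t^T\langle u^2\rangle_s\,ds<\infty$. It is *admissible* if, in addition, $V^\pi(t,x,i)<\infty$.

**Problem 2.1 (EMVRS Problem).** Find the infimum $V^*(t,x,i)$ of $V^\pi(t,x,i)$ over admissible policies, and a policy attaining it.

The multiplier serves to enforce the constraint $\mathbb E X_T=z$. Under that constraint, the cost is $\operatorname{Var}(X_T)$ plus the entropy term.

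### 2.2 The Coefficient Functions

Subscripts $i,j$ indicate the regime. The functions $P$ and $H$ of Zhou and Yin (2003) are the absolutely continuous solutions of

$$\dot P_i=(\rho_i^2-2r_i)P_i-\sum_{j}q_{ij}P_j,\qquad P(T,i)=1,\tag{2.3}$$

$$\dot H_i=r_iH_i-\frac1{P_i}\sum_jq_{ij}P_j(H_j-H_i),\qquad H(T,i)=1.\tag{2.4}$$

Lemma 3.1 shows that they are well defined and positive. Put $\Gamma_i=\sum_jq_{ij}P_j(H_j-H_i)^2$, and define

$$C(t,i)=\sum_{m=1}^l\int_t^Tp_{im}(s-t)\,\Gamma(s,m)\,ds=\mathbb E\int_t^T\Gamma\,ds,\tag{2.5}$$

$$D(t,i)=-\frac\xi2\sum_{m=1}^l\int_t^Tp_{im}(s-t)\log\frac{\varpi\xi}{\sigma^2(s,m)P(s,m)}\,ds=-\frac\xi2\,\mathbb E\int_t^T\log\frac{\varpi\xi}{\sigma^2P}\,ds.\tag{2.6}$$

### 2.3 Standard Facts

Besides integration by parts and the solvability of linear ODEs, we use three facts.

**(F1)** Suppose the coefficients of a stochastic differential equation are progressively measurable and uniformly Lipschitz in the state, and their values at state $0$ lie in $L^2(ds\otimes d\mathbb P)$. Then the equation has a unique strong solution from $x$, and $\mathbb E\sup_sX_s^2<\infty$ (Pham, 2009, Section 1.3). This applies to Eq. (2.1) for every square-integrable policy.

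**(F2)** For each $j$, the process $\mathbf 1_{\{\alpha_s=j\}}-\int_t^sq_{\alpha_\tau j}\,d\tau$ is a martingale (Rogers and Williams, 2000, Sections IV.20–21).

**(F3)** *Gibbs' inequality.* For densities $p$ and $g>0$, the relative entropy $\mathrm{KL}(p\,\|\,g)=\int p\log(p/g)$ lies in $[0,\infty]$, and it vanishes exactly when $p=g$ almost everywhere. To see this, integrate $p\log(p/g)\ge p-g$, which is strict wherever $p\ne g$.

Taking $g=N(0,\tfrac12)$ in (F3) gives $\langle\log\pi_s\rangle_s\ge-\langle u^2\rangle_s-\frac12\log\varpi$. So the cost of a square-integrable policy is well defined in $(-\infty,\infty]$.

## 3 Solution of the EMVRS Problem

### 3.1 Moment Identities

For any policy, with its own wealth process $X$, define the shifted action

$$v=v_s(u)=\sigma(s,\alpha_s)\,u+\rho(s,\alpha_s)\,X_s .\tag{3.1}$$

The next lemma, proved in Appendix A.1, expresses the moments of $X_T$ of orders two, one and zero in a common form.

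**Lemma 3.1.** *Eqs. (2.3) and (2.4) have unique solutions, which are Lipschitz in time and strictly positive. For every square-integrable policy,*

$$\mathbb E X_T^2=P(t,i)\,x^2+\mathbb E\int_t^TP\,\langle v^2\rangle_s\,ds,\tag{3.2}$$

$$\mathbb E X_T=P(t,i)H(t,i)\,x+\mathbb E\int_t^TP\,\rho H\,\langle v\rangle_s\,ds,\tag{3.3}$$

$$1=P(t,i)H(t,i)^2+\mathbb E\int_t^TP\,(\rho H)^2\,ds+C(t,i).\tag{3.4}$$

### 3.2 The Optimal Policy and Value Function

We now state Theorem 3.1 of Chen et al. (2025), with uniqueness added and one constant corrected. Appendix A.2 deduces it from Lemma 3.1.

**Theorem 3.1.** *For every $\lambda\in\mathbb R$ and every starting point, the Gaussian feedback policy*

$$\pi_t^*(\,\cdot\,;x,i)=N\Big(-\frac{\rho(t,i)}{\sigma(t,i)}\big[x+(\lambda-z)H(t,i)\big],\ \frac{\xi}{2\sigma^2(t,i)P(t,i)}\Big)\tag{3.5}$$

*is admissible and is, up to null sets, the only optimal policy for Problem 2.1. The optimal value function is*

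$$V^*(t,x,i)=P(t,i)\big[x+(\lambda-z)H(t,i)\big]^2+(\lambda-z)^2C(t,i)+D(t,i)-\lambda^2.\tag{3.6}$$

*For the starting point $(0,x_0,i_0)$, if $\mathbb E\int_0^T\rho^2ds>0$, the optimal Lagrange multiplier is*

$$\lambda^*=\frac{z-P(0,i_0)H(0,i_0)x_0}{P(0,i_0)H(0,i_0)^2+C(0,i_0)-1}+z .\tag{3.7}$$

*It is the only $\lambda$ for which $\pi^*$ satisfies $\mathbb E X_T=z$, and the only maximizer of $\lambda\mapsto V^*(0,x_0,i_0)$. The corresponding $\pi^*$ minimizes the variance plus the entropy term among admissible policies with $\mathbb E X_T=z$.*

**Remark 3.1.** Eq. (3.14) of Chen et al. (2025) prints $\varpi e\xi$ where our Eq. (2.6) has $\varpi\xi$, which would lower $V^*$ by $\xi(T-t)/2$. This is a misprint: their ODE for $D$, their one-regime corollary and the last formula in their proof all agree with Eq. (2.6). For a direct check, take $l=1$, $r=\rho=0$ and $\sigma=1$. Then $\pi^*=N(0,\xi/2)$, and its cost minus $(x+\lambda-z)^2-\lambda^2$ is

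$$(T-t)\Big[\frac\xi2-\frac\xi2\log(\varpi e\xi)\Big]=-\frac\xi2(T-t)\log(\varpi\xi).$$

**Remark 3.2.** The condition $\mathbb E\int_0^T\rho^2ds>0$ loses no generality. The proof shows that it holds exactly when the denominator in Eq. (3.7) is nonzero. When it fails, Eq. (3.3) shows that all admissible policies have the same expected terminal wealth.

## 4 Conclusion

In the variable $v=\sigma u+\rho X$, wealth drops out of the running cost of the EMVRS problem. What remains is to minimize a quadratic plus an entropy term separately at each time and on each path. The functions $P$ and $PH$ are the integrating factors for the second and first moments of wealth.

Lemma 3.1 does not involve the entropy, so it is available for other regularizers. Portfolio constraints would need a further idea, because a fixed constraint on $u$ becomes a wealth-dependent constraint on $v$.

## Bibliography

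Bayraktar, E., Hernandez, M., Yan, Q., & Zhu, Y. (2026). Policy gradient for continuous-time mean-field control. arXiv:2605.20718.

Černý, A., & Kallsen, J. (2007). On the structure of general mean-variance hedging strategies. *Annals of Probability, 35*(4), 1479–1531.

Chen, Y. M., Li, B., & Saunders, D. (2025). Exploratory mean-variance portfolio optimization with regime-switching market dynamics. arXiv:2501.16659.

Donnelly, C. (2011). Sufficient stochastic maximum principle in a regime-switching diffusion model. *Applied Mathematics and Optimization, 64*(2), 155–169.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance, 7*(1), 77–91.

Pham, H. (2009). *Continuous-time stochastic control and optimization with financial applications*. Springer.

Rogers, L. C. G., & Williams, D. (2000). *Diffusions, Markov processes and martingales, Volume 2: Itô calculus*. Cambridge University Press.

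Shi, X., & Xu, Z. Q. (2025). Optimal mean-variance portfolio selection under regime-switching-induced stock price shocks. arXiv:2507.19824.

Wang, H., Zariphopoulou, T., & Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: A stochastic control approach. *Journal of Machine Learning Research, 21*(198), 1–34.

Wang, H., & Zhou, X. Y. (2020). Continuous-time mean-variance portfolio selection: A reinforcement learning framework. *Mathematical Finance, 30*(4), 1273–1308.

Zhang, M., Li, X., Xiong, J., & Zhang, X. (2026). Continuous-time q-learning for Markov regime switching system under Tsallis entropy. arXiv:2601.19299.

Zhang, M., Li, X., & Zhang, X. (2026). Continuous-time mean-variance portfolio selection reinforcement learning problems for a Markov regime-switching system with no-shorting constraints. arXiv:2610.32301.

Zhao, H., Tang, W., & Yao, D. D. (2023). Policy optimization for continuous reinforcement learning. arXiv:2305.18901.

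Zhou, X. Y., & Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. *Applied Mathematics and Optimization, 42*(1), 19–33.

Zhou, X. Y., & Yin, G. (2003). Markowitz's mean-variance portfolio selection with regime switching: A continuous-time model. *SIAM Journal on Control and Optimization, 42*(4), 1466–1482.

## Appendix A. Proofs and Derivations

### A.1 Proof of Lemma 3.1

Write $(\mathcal Lf)_i=\dot f_i+\sum_jq_{ij}f_j$. We say that a process $Z$ has *drift* $b$ if $Z-\int_t^{\cdot}b\,ds$ is a local martingale. We need the usual product rule in the following form.

**Lemma A.1.** *Let $f$ be Lipschitz in time with $f(T,\cdot)=1$. Let $Z$ be continuous with drift $b$ and deterministic initial value $Z_t$, and suppose $\sup_s|Z_s|+\int_t^T|b|\,ds$ is integrable. Then*

$$\mathbb E Z_T=f(t,i)Z_t+\mathbb E\int_t^T(Z\,\mathcal Lf+f\,b)\,ds.\tag{A.1}$$

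**Proof.** Integrate by parts in each term of $f(s,\alpha_s)Z_s=\sum_j\mathbf 1_{\{\alpha_s=j\}}\cdot f(s,j)Z_s$. The indicator has finite variation and the other factor is continuous, so there is no covariation term. By (F2), the sum has drift $Z\mathcal Lf+fb$. Its local martingale part is bounded by a constant times $\sup_s|Z_s|+\int_t^T|b|\,ds$, and is therefore a martingale. ∎

**Proof of Lemma 3.1.** Eq. (2.3) reads $\mathcal LP=(\rho^2-2r)P$. It is linear with bounded coefficients, so it has a unique solution, which is Lipschitz. For $f=P$ and $Z_s=\exp\int_t^s(2r-\rho^2)$, the integrand in Eq. (A.1) vanishes, so $P(t,i)=\mathbb E Z_T>0$. Thus $1/P$ is bounded, and the linear Eq. (2.4) also has a unique, Lipschitz solution.

By the definition of $\mathcal L$, any Lipschitz $h$ satisfies

$$\mathcal L(Ph)_i=h_i(\mathcal LP)_i+P_i\dot h_i+\sum_jq_{ij}P_j(h_j-h_i).$$

Take $h=H^k$ with $k=1,2$, and substitute Eq. (2.4) for $\dot H$:

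$$\mathcal L(PH^k)_i=\big(\rho_i^2-(2-k)r_i\big)P_iH_i^k+\sum_jq_{ij}P_j\big[H_j^k-H_i^k-kH_i^{k-1}(H_j-H_i)\big].\tag{A.2}$$

The square bracket equals $0$ for $k=1$ and $(H_j-H_i)^2$ for $k=2$. In particular $\mathcal L(PH)=(\rho^2-r)PH$. The argument used for $P$, with $r$ in place of $2r$, now gives $PH>0$, so $H>0$.

By Eq. (2.1), the drift of $X$ is $rX+\rho\sigma\langle u\rangle$, and that of $X^2$ is $2rX^2+2\rho\sigma X\langle u\rangle+\sigma^2\langle u^2\rangle$. Rewriting these with $v=\sigma u+\rho X$ gives the second column below. The fourth column is Eqs. (2.3) and (A.2).

| $Z$ | drift $b$ | $f$ | $\mathcal Lf$ | $Z\mathcal Lf+fb$ |
|---|---|---|---|---|
| $X^2$ | $(2r-\rho^2)X^2+\langle v^2\rangle$ | $P$ | $(\rho^2-2r)P$ | $P\langle v^2\rangle$ |
| $X$ | $(r-\rho^2)X+\rho\langle v\rangle$ | $PH$ | $(\rho^2-r)PH$ | $P\rho H\langle v\rangle$ |
| $1$ | $0$ | $PH^2$ | $\rho^2PH^2+\Gamma$ | $P(\rho H)^2+\Gamma$ |

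By (F1), $\mathbb E\sup_sX_s^2<\infty$, and hence $\mathbb E\int_t^T\langle v^2\rangle_s\,ds<\infty$. So Lemma A.1 applies to each row, and the three rows give Eqs. (3.2), (3.3) and (3.4). ∎

### A.2 Proof of Theorem 3.1

**Proof.** Put $c=\lambda-z$.

*The cost of an arbitrary policy.* Let $\pi$ be square-integrable. Adding Eqs. (3.2), (3.3) and (3.4) with weights $1$, $2c$ and $c^2$ gives

$$\mathbb E(X_T+c)^2=P(t,i)\big[x+cH(t,i)\big]^2+c^2C(t,i)+\mathbb E\int_t^TP\,\big\langle(v+c\rho H)^2\big\rangle_s\,ds.\tag{A.3}$$

Let $g_s=\pi_s^*(\,\cdot\,;X_s,\alpha_s)$ be the density in Eq. (3.5), evaluated along the wealth process of $\pi$. Since $v+c\rho H=\sigma u+\rho(X_s+cH)$,

$$g_s(u)=\sqrt{\frac{\sigma^2P}{\varpi\xi}}\;\exp\Big(-\frac P\xi\,(v+c\rho H)^2\Big),$$

that is,

$$P\,(v+c\rho H)^2=-\xi\log g_s(u)-\frac\xi2\log\frac{\varpi\xi}{\sigma^2P}.$$

Substitute this into Eq. (A.3), add the entropy term and subtract $\lambda^2$. By Eqs. (2.2) and (2.6),

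$$V^\pi(t,x,i)=P(t,i)\big[x+cH(t,i)\big]^2+c^2C(t,i)+D(t,i)-\lambda^2+\xi\,\mathbb E\int_t^T\mathrm{KL}(\pi_s\,\|\,g_s)\,ds.\tag{A.4}$$

By (F3), $V^\pi$ is at least the right-hand side of Eq. (3.6). Equality holds exactly when $\pi_s=g_s$ for almost every $(s,\omega)$.

*Attainment and uniqueness.* When $\pi_s=g_s$, Eq. (2.1) becomes

$$dX_s=\big[rX_s-\rho^2(X_s+cH)\big]ds+\sqrt{\rho^2(X_s+cH)^2+\frac{\xi}{2P}}\;dW_s .$$

Both coefficients are bounded at state $0$ and uniformly Lipschitz in the state, the second being the Euclidean norm of an affine function. By (F1) there is exactly one solution, and $\mathbb E\sup_sX_s^2<\infty$. Hence the feedback $\pi^*$ generates exactly one policy, and that policy is square-integrable. By Eq. (A.4), its cost is the finite right-hand side of Eq. (3.6). It is therefore admissible and is the only optimal policy, and Eq. (3.6) holds.

*The multiplier.* Start from $(0,x_0,i_0)$. By Eq. (3.4),

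$$\kappa:=1-P(0,i_0)H(0,i_0)^2-C(0,i_0)=\mathbb E\int_0^TP(\rho H)^2\,ds .$$

Since $P,H>0$, we have $\kappa>0$ if $\mathbb E\int_0^T\rho^2ds>0$, and $\kappa=0$ otherwise. Suppose $\kappa>0$. Under $\pi^*$ we have $\langle v\rangle_s=-c\rho H$, so Eq. (3.3) gives

$$\mathbb E X_T-z=P(0,i_0)H(0,i_0)\,x_0-z-(\lambda-z)\kappa .\tag{A.5}$$

The right-hand side is strictly decreasing in $\lambda$ and vanishes exactly at the $\lambda^*$ of Eq. (3.7). By Eq. (3.6) it also equals $\frac12\partial_\lambda V^*(0,x_0,i_0)$, so $\lambda^*$ is the only maximizer of $V^*(0,x_0,i_0)$.

Finally, for $\lambda=\lambda^*$ the policy $\pi^*$ satisfies $\mathbb E X_T=z$ and minimizes $V^\pi$ over all admissible policies. On policies satisfying this constraint, $V^\pi$ is the variance plus the entropy term, so $\pi^*$ solves the constrained problem as well. ∎
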